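# Solvability by Radicals of the Generic Planar Multifacility Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planar multifacility Weber problem with any number of terminals and facilities and any pattern of connections. For algebraically independent terminal coordinates and weights, we determine when the optimal network is expressible by radicals. This happens if and only if, after edges of zero length are contracted and parallel edges are merged, every component is *ternary*, i.e. splits recursively into three branches at a facility. Square roots then suffice. Ternary networks may contain cycles and facilities of valency greater than three. For these networks and arbitrary data, we give necessary and sufficient conditions for a unique nondegenerate optimum, together with explicit formulae. For two facilities, this is the theorem of Uteshev and Semenova without its convexity assumptions.

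## 1. Introduction

Given terminals $P_1,\dots,P_n$ in the Euclidean plane, the *multifacility Weber problem* asks for facilities $W_1,\dots,W_\ell$ minimizing the cost

$$F=\sum_{i,j}m_{ij}|W_iP_j|+\sum_{i<k}\widetilde m_{ik}|W_iW_k| .\tag{1.1}$$

The weights are nonnegative, and the pairs with positive weight are the edges of the *network*.

The case of three terminals and one facility was solved geometrically by Launhardt in 1872. Pick, in the appendix to Weber's book [14], gave a construction for four terminals and two facilities. Uteshev and Semenova [12, Theorem 4.1] turned it into formulae by radicals. They assume that the terminal quadrilateral and the weight quadrilateral are convex, and they leave open whether the second condition is necessary. They also conjecture solvability by radicals when $\ell=n-2$ and every facility has valency three. For trees of this kind there is a ruler and compass construction going back to Gilbert [6], and a formula for the cost is proposed in [13]. On the negative side, Cockayne and Melzak [5] and Bajaj [2] showed that a single facility with more terminals need not be constructible or expressible by radicals.

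Here we decide solvability by radicals for every network in the plane, provided the data are generic. Valency three turns out not to be the dividing line. The correct class is that of the ternary networks, introduced in Section 2. In Section 3 we obtain existence conditions and formulae for them, with arbitrary data. An example shows that the weight quadrilateral need not be convex. Our main result, Theorem 4.1, says that for generic data there are no other solvable cases. Its proof is reduced in Section 4 to two statements: one on networks with $2\ell+1$ edges (Section 5), and one on networks with more edges (Section 6).

The closest negative results concern a different problem, that of recovering a framework from its edge lengths. Owen and Power [10] proved that generic 3-connected planar Laman graphs are not solvable by radicals, and Jackson and Owen [8] characterized the solvable rigid planar graphs. If a network with $2\ell+1$ edges is a planar graph after its terminals are merged, its force diagram is a framework of this type. The strategy in Section 5 of specializing to one small obstruction comes from [10], as does the obstruction itself. Our graphs need not be planar, so we work with flows instead of diagrams. We also use Tutte's barycentric placements [11], parallel redrawings [15], and the splitting of trivalent vertices as in [3].

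## 2. Ternary Networks: Geometry

A **network** is a finite simple graph without isolated vertices, whose vertices are divided into terminals and facilities. Every facility is assumed to be joined to some terminal by a path. We identify the plane with $\mathbb C$, orient the edges $e\in E$ arbitrarily, and let $z_e$ be the head of $e$ minus its tail. Thus $F=\sum m_e|z_e|$ with $m_e>0$. A placement is **nondegenerate** if no $z_e$ vanishes.

Edges sharing a facility are put in the same **component**; the components are the classes of the equivalence relation so generated. They give independent minimization problems. A network with one component is **indecomposable**. To **pin** a facility is to declare it a terminal.

**Definition.** A single edge between two terminals is **ternary**. An indecomposable network with facilities is **ternary** if pinning some facility, its **root**, produces exactly three components, each of them ternary. These are the **branches** at the root.

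A ternary network has $2\ell+1$ edges. We fix a choice of roots throughout the recursion. Each facility $W$ is then the root of one subnetwork $G_W$, which contains all the edges at $W$. If the facilities of an indecomposable network span a tree, the network is ternary exactly when all of them have valency three.

For $f\in\mathbb C^E$, let $(\partial f)_R$ be the sum of $f_e$ over the edges entering the vertex $R$, minus the sum over the edges leaving it. Call $f$ a **force system** if $|f_e|=m_e$ for all $e$ and $\partial f=0$ at the facilities. For every placement one then has the Maxwell-type identity (cf. [7, 13])

$$\sum_e\overline{f_e}\,z_e=\sum_j\overline{(\partial f)_{P_j}}\,P_j=:L(f).\tag{2.1}$$

Consequently

$$F\ge \operatorname{Re}L(f),\quad\text{with equality iff every }\overline{f_e}\,z_e\text{ is real and nonnegative.}\tag{2.2}$$

At a nondegenerate placement, the gradient of the convex function $F$ is $\partial f$ with $f_e=m_ez_e/|z_e|$. So the placement is optimal iff this $f$ is a force system.

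**Example 2.1.** Join $W_1$ to $-12\pm5i$ with weights $13$. Join $W_2$ to $7+7i$ and $W_3$ to $7-7i$ with weights $20$. Give $W_1W_2$ and $W_1W_3$ the weight $15$, and $W_2W_3$ the weight $7$. Find the optimal network.

**Solution.** Pinning $W_1,W_2,W_3$ in turn shows that the network is ternary, although it has a cycle and $W_1$ has valency four. The forces balance at $W_1=0$, $W_2=4+3i$, $W_3=4-3i$, and the cost is $730$. The two inner edges at $W_1$ belong to one branch and act together as a single force of magnitude $24$. □

## 3. Ternary Networks: Analytics

Choose a sign $\sigma_W=\pm1$ for every facility of a ternary network. We build a force system recursively. On a single edge, set $f_e=m_e$. Suppose that systems $f^{(1)},f^{(2)},f^{(3)}$ have been built on the branches at $W$. Put $g_j=(\partial f^{(j)})_W$, $\rho_j=|g_j|$ and

$$\mathbf k_W=(\rho_1+\rho_2+\rho_3)(-\rho_1+\rho_2+\rho_3)(\rho_1-\rho_2+\rho_3)(\rho_1+\rho_2-\rho_3).$$

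If $\mathbf k_W>0$, set

$$U_1=\rho_1,\qquad U_2=\frac{\rho_3^2-\rho_1^2-\rho_2^2+i\sigma_W\sqrt{\mathbf k_W}}{2\rho_1},\qquad U_3=-U_1-U_2 .$$

Then $|U_j|=\rho_j$, and the systems $(U_j/g_j)f^{(j)}$ together form a force system on $G_W$. Call $\sigma$ **admissible** if all the $\mathbf k_W$ are positive. For the resulting system $f$, define

$$L=L(f),\qquad \delta_e=\partial|L|^2/\partial m_e .$$

These quantities are obtained from the data by arithmetic operations and square roots.

**Theorem 3.1.** *Let a ternary network have arbitrary terminals and positive weights. Its optimal placement is unique and nondegenerate if and only if, for some admissible $\sigma$, all the $\delta_e$ are positive. In this case the minimal cost is $|L|$, and*

$$z_e=\frac{\delta_ef_e}{2m_e\overline L},\qquad W=P_j+\frac1{2\overline L}\sum_e\pm\frac{\delta_ef_e}{m_e}.\tag{3.1}$$

*The sum runs along any path from $P_j$ to $W$, with signs given by the orientations of its edges.*

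**Proof.** **(I)** Call a force system *proper* if at each facility the three branch resultants $g_1,g_2,g_3$ span the plane over $\mathbb R$. By induction, the proper systems are exactly the rotations of those constructed above.

Let $f$ be proper and $L(f)$ real. We claim that exactly one placement makes every $\overline{f_e}z_e$ real, and that it depends continuously on the terminals. This is clear for one edge. At a root $W$, the forms (2.1) of the three branches are $\overline{g_j}W+\text{const}$, and they add up to $L(f)$. All three must be real. Two of these conditions determine $W$, and the third follows from them. The claim now follows by induction on the branches.

**(II)** Let $\sigma$ be admissible and $L\ne0$. Put $\zeta=L/|L|$, so that $L(\zeta f)=|L|$. By (I) there is a placement with $z_e=l_e\zeta f_e/m_e$ and $l_e\in\mathbb R$. Keep it fixed and apply (2.1) with nearby weights $m'$:

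$$\overline\zeta L(m')=\sum_e l_e\,\overline{f_e(m')}\,f_e(m)/m_e .$$

At $m'=m$ we have $d|L|=\operatorname{Re}(\overline\zeta\,dL)$ and $\operatorname{Re}(\overline{df_e}\,f_e)=m_e\,dm_e$. Hence $l_e=\partial|L|/\partial m_e=\delta_e/(2|L|)$, and this placement is given by (3.1).

**(III)** If all $\delta_e>0$, then $L\neq0$ and all $l_e>0$. By (2.2), the placement of (II) is optimal and has cost $|L|$. By (2.2) and (I), it is the only optimal one.

**(IV)** Conversely, let the optimal placement be unique and nondegenerate, and put $f_e=m_ez_e/|z_e|$. Suppose that $f$ is not proper. Choose a facility $W$, with $G_W$ minimal, whose three resultants lie on a line through the origin. Move $W$ slightly in the direction of this line. The forms (2.1) of its branches stay real. By (I), the other facilities of $G_W$ can follow so that every $\overline{f_e}z_e$ stays positive. By (2.2) the new placement is optimal too, a contradiction. So $f$ is proper, and (I) and (II) give $\delta_e=2|L||z_e|>0$. □

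In a tree the $\rho_j$ are just the three weights at $W$. Uniqueness was used in (IV) only to prove that $f$ is proper, so we obtain the following.

**Corollary.** *Let the facilities of an indecomposable network span a tree and have valency three. Suppose the weights at each facility satisfy the strict triangle inequalities. Then a nondegenerate optimal placement exists iff all $\delta_e>0$ for some $\sigma$, and it is given by (3.1).*

For $\ell=2$ this is [12, Theorem 4.1], now with necessary and sufficient conditions and with no convexity assumptions. The fact that the five quantities $\delta_1,\dots,\delta_4,\delta$ of that theorem are positive multiples of the derivatives of the squared cost was observed in [12, Section 5].

**Example 3.1.** Must the weight quadrilateral be convex if the terminal quadrilateral is convex and both facilities lie inside it?

**Solution.** No. Join $W_1$ to $P_1,P_2$ and $W_2$ to $P_3,P_4$, give $W_1W_2$ the weight $m=9$, and take

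$$\left\{\begin{array}{c|c|c|c}P_1=(-15,8)&P_2=(3,-4)&P_3=(7,-4)&P_4=(25,8)\\ m_1=17&m_2=10&m_3=10&m_4=17\end{array}\right\}.$$

The forces balance at $W_1=(0,0)$ and $W_2=(10,0)$, both inside the trapezoid $P_1P_2P_3P_4$. However, $m^2-m_1^2+m_2^2=m^2-m_4^2+m_3^2=-108$, so the convexity condition (4.3) of [12] fails. □

## 4. Generic Data: The Criterion

A tuple of numbers is **generic** if it is algebraically independent over $\mathbb Q$. An element is **radical** over a field if it lies in a radical extension of that field. Given a placement, form the **reduced network** by contracting the edges of zero length, deleting loops, and merging parallel edges with addition of their weights. A contracted vertex that contains a terminal is a terminal.

**Theorem 4.1.** *Let the terminal coordinates and the nonzero weights in (1.1) be generic. Take an optimal placement, and let $G$ be a component of its reduced network. The following are equivalent:*

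*(a) the coordinates of all the facilities of $G$ are radical over the field generated by the data;*

*(b) the cost of $G$ is radical over this field;*

*(c) $G$ is ternary.*

*If these hold, the facilities are given by (3.1), so square roots suffice.*

**Corollary.** *For generic data, a reduced component whose facilities span a tree is solvable by radicals iff all of them have valency three. In particular, the generic bifacility problem of [12] is solvable by radicals except when its two facilities merge at a point other than a terminal.*

### 4.1. Algebraic tools

We use two standard facts.

**(T1)** If an element is algebraic over $K$ and radical over a purely transcendental extension of $K$, then it is radical over $K$. Indeed, such an extension does not change its Galois group.

**(T2)** *Uniform position theorem* [1, Ch. III, §1]. Take an irreducible curve of degree $N$ over an algebraically closed field of characteristic zero. The Galois group of its intersection with a hyperplane with indeterminate coefficients is $S_N$. So for $N\ge5$, no intersection point has all its coordinates radical.

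**Lemma 4.1.** *Let $\varphi,t_1,\dots,t_N$ be analytic functions near a point of a coordinate hyperplane $\varepsilon=0$, and denote restriction to it by the superscript $0$. Suppose that $t_N\not\equiv0$, that $t_N^0=0$, and that $t_1^0,\dots,t_{N-1}^0$ are algebraically independent over $\mathbb C$. If $\varphi$ is radical over $\mathbb C(t_1,\dots,t_N)$, then $\varphi^0$ is radical over $\mathbb C(t_1^0,\dots,t_{N-1}^0)$.*

**Proof.** The order in $\varepsilon$ is a valuation. Its residue field on $\mathbb C(t)$ is $\mathbb C(t_1^0,\dots,t_{N-1}^0)$. Extend it from $\mathbb C(t,\varphi)$ to the Galois closure over $\mathbb C(t)$. The residue extension contains $\varphi^0$. It is normal, and its group is a quotient of the decomposition group [4, Ch. V, §2], hence solvable. □

### 4.2. Stable networks

A **stress** of a placement is a vector $\omega\in\mathbb R^E$ in the kernel of

$$\mathcal R:\mathbb R^E\to\mathbb C^\ell,\qquad \omega\mapsto\partial(\omega z)\big|_{\text{facilities}} .$$

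Each positive $\omega$ is a stress of exactly one placement $W(\omega,P)$, the minimizer of $\sum\omega_e|z_e|^2$. This placement is rational in $\omega$ and the real coordinates of the terminals. When nondegenerate, it is optimal for the weights

$$m_e=\omega_e|z_e|.\tag{4.1}$$

Every nondegenerate optimal placement arises in this way.

Call a network **stable** if it has a positive stress at some generic placement of all its vertices. Under a positive stress, a nonempty set $U$ of facilities lies in the convex hull of the set $N(U)$ of its neighbours outside $U$. In a stable network, therefore,

$$|N(U)|\ge3\quad\text{for every nonempty set $U$ of facilities.}\tag{4.2}$$

A displacement of the facilities is **parallel** if it changes every $z_e$ by a real multiple of itself.

**Lemma 4.2.** *The following are equivalent:*

*(a) the network is stable;*

*(b) the map $(\omega,P)\mapsto(W,P)$ is dominant;*

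*(c) the map $(\omega,P)\mapsto((m_e^2),P)$ is dominant.*

*In this case, at a generic placement $\mathcal R$ is onto and there is no nonzero parallel displacement.*

**Proof.** A rational map over $\mathbb Q$ is dominant iff its image contains a generic point, and then it sends generic points to generic points. This gives (a)⇔(b).

If some $z_e$ vanishes identically, both (b) and (c) fail, so assume that none does. The differential of $W$ with respect to $\omega$ is $\mathcal R$ followed by an invertible map. Thus (b) says that $\mathcal R$ is onto for generic positive $\omega$ and generic $P$. The kernel of the transpose of $\mathcal R$ consists of the displacements that change each $z_e$ orthogonally to itself. Multiplication by $i$ turns these into the parallel displacements.

It remains to compare parallel displacements with the kernel of the differential of $\omega\mapsto m$. A nonzero parallel displacement preserves the equilibrium for fixed $m$ and changes $\omega$. Conversely, suppose that $dm=0$. Differentiate the equation $\partial(mz/|z|)=0$ and take the scalar product with $dW$. This gives

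$$\sum_e m_e|z_e|\,\bigl(\operatorname{Im}(dz_e/z_e)\bigr)^2=0,$$

so $dW$ is parallel. If $dW=0$, then $d\omega=0$ by (4.1). □

The stresses of a generic placement of a stable network thus form a space of dimension $|E|-2\ell\ge1$. We call this number the **excess**. We call a stable network **solvable** if the coordinates of $W(\omega,P)$, regarded as functions, are radical over $\mathbb C(P,m)$.

**Lemma 4.3.** *A stable subnetwork $G'$ of a stable solvable network $G$ is solvable.*

**Proof.** Assume $G'\ne G$. Let $G''$ consist of the remaining edges, with the facilities of $G'$ pinned. It is stable by definition. Substitute $\omega_e=\varepsilon\widehat\omega_e$ on $G''$, and divide the equilibrium equations at its facilities by $\varepsilon$. The placement is then analytic at $\varepsilon=0$. There $G'$ is placed by its own stress, and $G''$ is placed afterwards by $\widehat\omega$.

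Fix $e_0\in G''$, and generate $\mathbb C(P,m)$ by

$$P,\qquad m_e\ \ (e\in G'),\qquad m_e/m_{e_0}\ \ (e\in G'',\ e\ne e_0),\qquad m_{e_0}.$$

The last function vanishes at $\varepsilon=0$. The others have independent restrictions, by Lemma 4.2 applied to $G'$ and $G''$. Apply Lemma 4.1 and (T1). □

**Proof of Theorem 4.1.** The data $(P,m)$ of $G$ are generic, and the field of all the original data is purely transcendental over $K=\mathbb Q(P,m)$. The placement of $G$ is optimal and nondegenerate. Define $\omega$ by (4.1). By Lemma 4.2(c), $G$ is stable. Comparing transcendence degrees shows that $(\omega,P)$ is generic, so our numbers satisfy the same algebraic relations as the corresponding functions.

Clearly (a) implies (b). The derivation $\partial/\partial m_e$ of $K$ extends to the algebraic extension generated by the cost. By stationarity, it sends the cost to $|z_e|$. That extension therefore contains $\omega$ and the coordinates of the facilities, so (b) implies (a).

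By (2.2), two optimal placements of $G$ differ by a parallel displacement. Hence the optimum is unique, and Theorem 3.1 shows that (c) implies (a) and (3.1).

Finally, (a) and (T1) imply that $G$ is solvable. Theorems 5.1 and 6.1 below then give (c). □

## 5. Networks of Excess One

In this case the weights alone determine the forces, up to rotation and finitely many choices. We first study this question for multigraphs.

### 5.1. Flows on circuits

A multigraph $H$ with $\nu\ge2$ vertices is a **circuit** if it has $2\nu-1$ edges and every nonempty proper vertex set $X$ spans at most $2|X|-2$ edges. These are the $(2,2)$-circuits studied in [9]. If equality holds, $X$ is **tight**. We also write $X$ for the induced subgraph. Counting edges gives the following facts.

- A circuit is connected and has no cut vertex or cut edge.
- Its minimum degree is three, and the complement of a trivalent vertex is tight.
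- A tight set $X$ is connected, and the contraction $H/X$ is a circuit.

The **attachments** of $X$ are its vertices with a neighbour outside $X$. If $|X|\ge2$, there are at least two. A tight set is **minimal** if it is minimal among those with at least two vertices. Such sets exist when $\nu\ge3$, and they satisfy:

$$\text{each }Y\subsetneq X\text{ with }|Y|\ge2\text{ spans at most }2|Y|-3\text{ edges.}\tag{5.1}$$

So adding any new edge $ab$ to a minimal tight set gives a circuit $X+ab$.

A polynomial map between spaces of equal dimension is called **solvable** if it is dominant and its arguments are radical over the field generated over $\mathbb C$ by its components. Let $Z(H)=\{x\in\mathbb C^E:\partial x=0\}$ be the space of flows, of dimension $\nu$. For $x,y\in Z(H)$ and a fixed edge $e_0$, put

$$\mu_e=x_ey_e,\qquad \Phi_H(x,y)=(\mu,x_{e_0}).$$

The scaling $(x,y)\mapsto(sx,y/s)$ shows that $\Phi_H$ is dominant iff the $\mu_e$ are algebraically independent. By (T1), it is solvable iff, in addition, all products $x_ey_{e'}$ are radical over $\mathbb C(\mu)$. Thus $e_0$ is immaterial, and we then say that $H$ is solvable. The circuit with three parallel edges is solvable, since $x_1y_2$ and $x_2y_1$ have sum $\mu_3-\mu_1-\mu_2$ and product $\mu_1\mu_2$.

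For a tight set $X$ and $A\subset X$ with $|A|\ge2$, define

$$\Psi_{X,A}(x,y)=(\mu,\partial x,\partial y)$$

on pairs of edge vectors of $X$ whose **loads** $\partial x,\partial y$ vanish outside $A$. Each load has sum zero. So the source and the target both have dimension $2(|X|-1)+2(|A|-1)$. If $X+ab$ is a circuit, then $\Psi_{X,\{a,b\}}$ defines the same field extension as $\Phi_{X+ab}$ with $e_0=ab$.

**Lemma 5.1.** *The map $\Phi_H$ is dominant for every circuit $H$. Moreover, let $X$ be tight, with $|X|\ge2$ and set of attachments $A$.*

*(a) $H$ is solvable iff $H/X$ and $\Psi_{X,A}$ are both solvable.*

*(b) Let $B\subset A$, and let $\Psi_{X,B}$ be dominant. Then $\Psi_{X,B'}$ is dominant whenever $B\subset B'\subset A$. If $H$ is solvable, so are all these maps.*

**Proof.** A flow on $H$ consists of a flow $x'$ on $H/X$ and an edge vector on $X$ that cancels the load of $x'$ on $A$. The graph $H-X$ is connected, because $H/X$ has no cut vertex. Hence every vector on $A$ with sum zero is the load of some $x'$. We may therefore take as coordinates of $x'$ its load and some additional free coordinates.

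Choose $e_0$ outside $X$. The Jacobian of $\Phi_H$ is block triangular, so $\Phi_H$ is dominant iff $\Phi_{H/X}$ and $\Psi_{X,A}$ are. Also, the Jacobian determinant of $\Psi_{X,B}$ is the restriction of that of $\Psi_{X,B'}$, which gives the dominance statement in (b). Dominance of $\Phi_H$ now follows by induction on $\nu$: take $X$ minimal and use the smaller circuits $H/X$ and $X+ab$, with $a,b\in A$.

For (a), consider the tower

$$\mathbb C(\mu,x_{e_0})\subset\mathbb C(x',y',\mu|_X)\subset\mathbb C(x,y).$$

Its two steps are the extensions defined by $\Phi_{H/X}$ and $\Psi_{X,A}$, with independent variables adjoined. Apply (T1).

To finish (b), take a local inverse of $\Psi_{X,A}$ near a regular point of $\Psi_{X,B'}$. Set the loads outside $B'$ to zero one at a time, using Lemma 4.1. □

The next map describes the *doublet* of Owen and Power [10]. We include a proof of its nonsolvability with complex constants allowed.

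**Lemma 5.2.** *If $X=K_4$ and $|A|=3$, then $\Psi_{X,A}$ is not solvable.*

**Proof.** Write the values of $x$ on the triangle $A$ as $t_j-d_j$, and those on the other three edges as $t_j-t_{j-1}$, with $j$ taken modulo $3$. The loads are then $d_j-d_{j-1}$. The common shift of the $t_j$ and $d_j$ is an extra independent variable. Use $t_j',d_j'$ in the same way for $y$, and set $\mu_j=(t_j-d_j)(t_j'-d_j')$. Put

$$\xi=t_3,\quad\eta=t_3',\quad s=t_1-t_3,\quad\alpha_j=(t_j-t_3)/s,\quad\beta_j=s(t_j'-t_3')\qquad(j=1,2).$$

Here $\alpha_1=1$. Let $\mathbb K$ be the algebraic closure of the field generated over $\mathbb C$ by the nine independent elements $\alpha_2,\beta_1,\beta_2,d_1,d_2,d_1',d_2',\mu_1,\mu_2$. All components of $\Psi_{X,A}$ lie in $\mathbb K(d_3,d_3',\mu_3)$.

With $u_j=\xi-d_j+\alpha_js$, we have

$$\eta=d_j'-\beta_j/s+\mu_j/u_j\qquad(j=1,2).\tag{5.2}$$

So $(s,\xi)$ is a generic point over $\mathbb K$ of the cubic

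$$(d_1'-d_2')\,su_1u_2+(\beta_2-\beta_1)\,u_1u_2+\mu_1su_2-\mu_2su_1=0 .$$

This is a generic member of a linear system without fixed components and with two-dimensional image. By Bertini's theorem it is irreducible.

The function $\xi$ has simple poles at the three points at infinity, so it has degree $3$. By (5.2), $\eta$ takes the different values $d_1'$ and $d_2'$ at two of these points. Hence $\eta\notin\mathbb K(\xi)$, and $\xi,\eta$ generate the function field. By the symmetry between $x$ and $y$, the function $\eta$ also has degree $3$. Therefore $(\xi-d_3)(\eta-d_3')$ has six zeros, and the space curve $(\xi,\eta,\xi\eta)$ has degree $6$.

The equation $(\xi-d_3)(\eta-d_3')=\mu_3$ cuts this curve by a generic plane. By (T2), $\xi$ and $\eta$ are not both radical. □

A **piece** at a pair of vertices $\{u,v\}$ is either an edge $uv$, or a connected component of $H-u-v$ together with its incident edges. Its **index** is the number of its edges minus twice the number of its vertices other than $u,v$. In a circuit the indices add up to $3$, and any proper subfamily has total index at most $2$. So when there are several pieces, their indices are $(1,2)$ or $(1,1,1)$.

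**Lemma 5.3.** *A solvable circuit has three pieces at some pair of vertices.*

**Proof.** Let $H$ be a counterexample with the fewest vertices. Then $\nu\ge3$. Two parallel edges would give three pieces, so $H$ is simple, and hence $\nu\ge5$.

**(I)** *$H$ is 3-connected.* Suppose that $H-u-v$ is disconnected. Then there are two pieces $B_1,B_2$, of indices $1$ and $2$. The vertex set $X$ of $B_2$ is tight, with attachments $u,v$. No smaller tight subset of $X$ contains both $u$ and $v$, since together with $B_1$ it would span too many edges. So $X+uv$ is a circuit, and it is solvable by Lemma 5.1(b). It therefore has three pieces at some pair. Replacing its new edge by $B_1$ does not change the number of pieces there, a contradiction.

**(II)** Let $X$ be a minimal tight set, with attachments $A$. Simplicity gives $|X|\ge4$, and (I) gives $|A|\ge3$. By (5.1), $X$ has minimum degree at least three and no cut vertex.

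For distinct $a,b\in A$, the smaller circuit $X+ab$ is solvable, so it has three pieces at some pair. The two pieces that avoid the new edge have total index $2$. By (5.1) they make up all of $X$. The third piece is thus the new edge itself, and *$X$ has exactly two pieces at $\{a,b\}$.*

**(III)** *Any two attachments are adjacent.* Suppose that $a,b\in A$ are not. Then $X-a-b$ has two components $Y_c,Y_d$. By (I), they contain attachments $c$ and $d$ respectively. These are not adjacent, so $X-c-d$ also has two components. Since $X$ has no cut vertex, each of the latter contains $a$ or $b$. Call them $Y_a$ and $Y_b$.

Every edge of $X$ lies in one of the four sets

$$\{p,q\}\cup(Y_p\cap Y_q),\qquad p\in\{a,b\},\ q\in\{c,d\}.$$

Their sizes add up to $|X|+4$. By (5.1), $X$ has at most $2(|X|+4)-12=2|X|-4$ edges, a contradiction.

**(IV)** Take three attachments $a,b,c$. By Lemma 5.1(b), $\Psi_{X,\{a,b,c\}}$ is solvable. Add to $X$ a new vertex $o$ joined to $a,b,c$. The result $H'$ is a circuit by (5.1). It is solvable by Lemma 5.1(a), since $H'/X$ consists of three parallel edges.

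By (III), $\{o,a,b,c\}$ spans a tight $K_4$ in $H'$. Its attachments are exactly $a,b,c$, since these have degree at least three in $X$. Now Lemma 5.1(a) contradicts Lemma 5.2. □

### 5.2. Return to networks

Let $G$ be a stable indecomposable network of excess one, with $\ell\ge1$. Merge its terminals into one vertex $O$, and call the result $H_G$.

At a generic placement the stress is unique up to a factor and has full support. So the columns of $\mathcal R$ indexed by any proper edge set are independent. Consequently, a proper vertex set made of $O$ and $j$ facilities spans at most $2j$ edges. A set of $j$ facilities alone spans at most $2j-2$ edges, since the resultants of these edges add up to zero. Thus $H_G$ is a circuit.

The vectors $f=\omega z$ and $\overline f$ are flows on $H_G$, and the $f_e\overline{f_e}=m_e^2$ are algebraically independent. The products $x_ey_{e'}$ on $Z(H_G)^2$ sweep out an irreducible variety of dimension $|E|$. Therefore

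$$\text{the products }f_e\overline{f_{e'}}\text{ form a generic point of this variety, algebraic over }\mathbb C(m).\tag{5.3}$$

This conclusion holds for any force system on $G$ with algebraically independent weights.

**Theorem 5.1.** *A stable, indecomposable, solvable network of excess one is ternary.*

**Proof.** We may assume $\ell\ge1$. The products in (5.3) are radical over $\mathbb C(P,m)$, hence over $\mathbb C(m)$ by (T1). So $H_G$ is solvable. We show by induction on $\ell$ that this makes $G$ ternary.

By Lemma 5.3, some pair has three pieces. If the pair does not contain $O$, two of the pieces avoid $O$. As $G$ is simple, one of these two is not a single edge, and its inner vertices violate (4.2). So the pair is $\{O,W\}$ for a facility $W$.

The pieces are then the components obtained by pinning $W$. Each is stable and has excess one. If such a component $B$ has facilities, then $H_B=H_G/X$, where $X$ is the tight vertex set of the other two pieces. By Lemma 5.1(a) and induction, $B$ is ternary. □

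**Example 5.1.** Join four facilities by all edges except $W_2W_4$, and join each $W_j$ to its own terminal $P_j$. Is this network solvable?

**Solution.** Place the facilities at $-1,\ i,\ 1,\ -i$ and the terminals at $-5,\ -1+4i,\ 6-i,\ -3i$. The vector equal to $2$ on $W_2W_3$ and to $1$ elsewhere is a stress. A parallel displacement of the two inner triangles is a homothety or a translation. The four terminal edges are neither concurrent nor parallel, so the displacement is zero. Hence $\mathcal R$ is onto, and the network is stable by Lemma 4.2(b).

Its excess is one, but pinning any facility gives only two components. By Theorem 5.1 it is not solvable. □

## 6. Networks of Larger Excess

We shall reduce any such network to a facility that slides along a line while being attracted to two points. The reduction has to preserve stability, so we first describe the stable ternary networks.

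### 6.1. Splitting a facility

**Lemma 6.1.** *For a ternary network $G$ with root $W$ and branches $B_1,B_2,B_3$, the following are equivalent:*

*(a) $G$ is stable;*

*(b) $G$ satisfies (4.2);*

*(c) the branches are stable, and one can choose a terminal $R_j\ne W$ in each $B_j$ so that $R_1,R_2,R_3$ are distinct.*

**Proof.** We already know that (a) implies (b).

Assume (b). The branches inherit (4.2), so they are stable by induction. A branch with facilities has at least two terminals other than $W$. Branches that are single edges end at different terminals, and $G$ has at least three terminals. Hall's theorem gives (c).

Assume (c). Choose generic terminals and a generic point $W$ inside the triangle $R_1R_2R_3$. In $B_j$, take a path from $W$ to $R_j$ whose inner vertices are facilities. Choose generic positive $\omega$, close to $1$ on this path and close to $0$ elsewhere, and place $B_j$ accordingly. The pull of $B_j$ on $W$ is then close to a positive multiple of $R_j-W$. So the three pulls can be balanced by multiplying the three stresses by positive constants. The whole placement is generic by Lemma 4.2(b). □

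To **split** a trivalent facility $S$ with neighbours $u,v,w$ is to delete $S$ and add the edge $uv$. The next lemma is a counterpart of the reduction of Berg and Jordán [3].

**Lemma 6.2.** *Let $G$ be a stable ternary network with at least one facility, and let $R,R'$ be two of its terminals. Some splitting produces a stable ternary network that still contains $R$ and $R'$.*

**Proof.** Use induction on $\ell$. For $\ell=1$, keep the edge $RR'$. For $\ell>1$, use the notation of Lemma 6.1. Call a terminal of $G$ *private* to a branch if it occurs in that branch only.

**(I)** Suppose that some branch with facilities, say $B_1$, has at most one of $R,R'$ as a private terminal. If it has one, we may take it as $R_1$. Split inside $B_1$, keeping $W$ and $R_1$. No multiple edge appears, since the $R_j$ are distinct. The result is ternary, contains $R$ and $R'$, and is stable by Lemma 6.1(c).

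Otherwise, after renumbering, $R$ and $R'$ are private to $B_1$, and the other two branches are the edges $WR_2$ and $WR_3$.

**(II)** If $W$ has at least two edges in $B_1$, split inside $B_1$, keeping $R$ and $R'$. The vertex $W$ loses at most one edge, so Lemma 6.1(c) applies with $R_1=R$.

**(III)** Let $W$ have a single edge $Wa$ in $B_1$. We split $W$ itself, joining $a$ to $R_j$ with $j=2$ or $3$. The result is $B_1$ with its terminal $W$ replaced by $R_j$. By Lemma 6.1(b), it is a stable ternary network unless one of the following holds:

- $a$ is already adjacent to $R_j$;
- some set $U_j\ni a$ of facilities of $B_1$ has exactly three neighbours, among them $W$ and $R_j$.

Suppose that both values of $j$ fail. We find a set $U$ of facilities of $B_1$ with $N(U)=\{W,R_2,R_3\}$.

If both $U_2$ and $U_3$ exist, take their union. Indeed, submodularity of $|N(\cdot)|$ gives
$$|N(U_2\cup U_3)|\le6-|N(U_2\cap U_3)|\le3 .$$
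If only one of them exists, take that set. If neither exists, the three edges $aW,aR_2,aR_3$ carry a nonzero stress of $B_1$. As $B_1$ has excess one, they are all of its edges, and we take $U=\{a\}$.

Since $B_1$ is indecomposable, $U$ contains all its facilities. Then $R$ is not a terminal of $B_1$, a contradiction. □

### 6.2. Adding one link

A **linked network** is a pair $(G,A)$ of the following kind. The network $G$ is stable and ternary. The set $A$ has at least two elements, each a vertex of $G$ or an additional terminal. It contains a facility of $G$, and it is not the pair of ends of an edge of $G$. The cost is

$$\sum_{e\in G}m_e|z_e|+m_0|h|,\qquad h=\sum_{R\in A}\gamma_RR,\qquad\gamma_R\in\mathbb C,\quad\sum_{R\in A}\gamma_R=0 .$$

One coefficient is normalized to $1$. The real and imaginary parts of the $|A|-2$ free coefficients are additional data. For $|A|=2$ the link is an ordinary edge.

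As before, we parametrize placements by minimizing $\sum\omega_e|z_e|^2+\omega_0|h|^2$, and we put $m_0=\omega_0|h|$. The Jacobians at $\omega_0=0$, together with Lemma 4.2, show that generic parameters give a generic placement and independent data $P,\gamma,m,m_0$. We call $(G,A)$ solvable if its facilities are radical over the field generated over $\mathbb C$ by these data. This does not depend on which coefficient is normalized.

**Lemma 6.3.** *Let $(G,A)$ be a linked network. Let $T$ be a stable indecomposable network of excess one, with terminal set $A$ and with facilities outside $G$. If $G\cup T$ is stable and solvable, then $(G,A)$ is solvable.*

**Proof.** If $T$ is a single edge, the two problems coincide. Otherwise take the generic solution for $G\cup T$. Let $f$ be its forces on $T$, and put $g=\partial f$ on $A$. Since $T$ is indecomposable, the map $f\mapsto g$ takes $Z(H_T)$ onto the vectors with sum zero. Fix $R_0\in A$. By (5.3), $g_{R_0}\ne0$, so we may set

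$$\gamma_R=\overline{g_R}\big/\overline{g_{R_0}},\qquad m_0=|g_{R_0}| .$$

By (2.1), $\sum\overline{g_R}R>0$. The gradient of $m_0|h|$ with respect to $R$ is therefore $m_0\overline{\gamma_R}h/|h|=g_R$. So the link exerts the same forces as $T$, and the facilities of $G$ solve the linked problem.

Choose linear coordinates on $Z(H_T)$ that include $g_{R_0}$ and all but one of the other $g_R$. By (5.3), the field $\mathbb F$ of the products $f_e\overline{f_{e'}}$ is freely generated by $m_0^2$, the ratios of the remaining coordinates to $g_{R_0}$, and their conjugates. It is algebraic over the field of the squared weights of $T$, and hence independent of $P$ and $m|_G$.

Thus the data of the linked problem are independent, and we have its generic solution. Moreover, $\mathbb F(P,m|_G)$ is purely transcendental over $\mathbb C(P,m|_G,\gamma,\overline\gamma,m_0^2)$. The facilities are radical over the first field, and so by (T1) over the second. □

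**Lemma 6.4.** *No linked network is solvable.*

**Proof.** Let $(G,A)$ be a solvable one with the fewest facilities. By Lemma 6.2, splitting some facility $S$ with neighbours $u,v,w$ gives a stable ternary network $G'=G-S+uv$.

**(I)** Suppose that $A=\{u,v\}$. The linked network is then the ordinary network $G+uv=G'\cup T$, where $T$ consists of the three edges at $S$. By Lemma 6.3, $(G',\{u,v,w\})$ is solvable. This contradicts minimality.

**(II)** In the remaining cases we pass to a limit. Put $\omega_{Sw}=\varepsilon$. If $S\notin A$, set $\lambda=0$. If $S\in A$, normalize $\gamma_S=1$, write $h=S-Q$, and set $\omega_0=\varepsilon\theta$ and $\lambda=m_0/m_{Sw}$. In both cases let

$$\kappa=(m_{Su}-m_{Sv})/m_{Sw}.$$

At $\varepsilon=0$, the facility $S$ lies on the segment $uv$. The edges $Su$ and $Sv$ act as a single edge, with $\omega_{uv}^{-1}=\omega_{Su}^{-1}+\omega_{Sv}^{-1}$ and $m_{uv}=m_{Su}=m_{Sv}$. The distance $\tau=|uS|$ can be varied without changing $\omega_{uv}$ or any other vertex. The placement and the functions $\kappa,\lambda$ are analytic near a generic point of $\varepsilon=0$.

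Let $n_R$ denote the unit vector from $S$ to $R$. Equilibrium at $S$ gives

$$m_{Su}=\bigl|m_{Sv}n_v+m_{Sw}(n_w+\lambda n_Q)\bigr|,$$

where the terms with $Q$ are omitted if $S\notin A$. Take Cartesian coordinates with origin $u$ and first axis $uv$, and write $w=(a_1,b_1)$ and $Q=(a_2,b_2)$ at $\varepsilon=0$. Expanding to first order in $m_{Sw}$, we obtain

$$\kappa^0=c_1+\lambda^0c_2,\qquad c_j=\frac{a_j-\tau}{\sqrt{q_j}},\quad q_j=(\tau-a_j)^2+b_j^2 .\tag{6.1}$$

The vertices other than $S$ are generic, so $b_1\ne0$.

**(III)** Let $S\notin A$ and $A\neq\{u,v\}$. Then $(G',A)$ is a linked network. Among the data of $(G,A)$, replace $m_{Su}$ by $\kappa$, and take $t_N=m_{Sw}$. The other generators restrict to the data of $(G',A)$, the coordinates of $w$ if this terminal is no longer used, and $\kappa^0$. These are independent, since $\kappa^0$ varies with $\tau$. By Lemma 4.1 and (T1), $(G',A)$ is solvable. This again contradicts minimality.

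**(IV)** Let $S\in A$. If $|A|=2$, then $Q$ is a vertex different from $u,v,w$. If $|A|\ge3$, then $Q$ moves freely with $\gamma$. In either case $b_2\ne0$ and $a_1\ne a_2$.

Let $\mathbb K$ be the algebraic closure of the field generated over $\mathbb C$ by $P$, $\gamma$, $\overline\gamma$ and the weights of $G'$. It contains the $a_j$ and $b_j$. Since $\tau$ and $\theta$ vary freely, $\kappa^0$ and $\lambda^0$ are independent over $\mathbb K$. Replace $m_{Su},m_0$ by $\kappa,\lambda$, and apply Lemma 4.1 with $t_N=m_{Sw}$. It follows that $\tau$, and hence $c_1$ and $c_2$, are radical over $\mathbb K(\kappa^0,\lambda^0)$.

Now regard $\tau$ as a variable over $\mathbb K$. The polynomial $q_1q_2$ has four distinct roots. On the irreducible curve with function field $\mathbb K(\tau,\sqrt{q_1},\sqrt{q_2})$, each $c_j$ has four simple poles, and these eight points are distinct. Furthermore,

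$$(\tau-a_j)^2=\frac{b_j^2c_j^2}{1-c_j^2}\qquad(j=1,2).$$

As $a_1\ne a_2$, subtracting these equalities expresses $\tau$ rationally in $c_1,c_2$. So $(c_1,c_2)$ maps the curve birationally onto a plane curve of degree $8$. Equation (6.1) cuts this curve by a generic line. By (T2) the Galois group is $S_8$, a contradiction. □

**Theorem 6.1.** *A stable indecomposable network of excess at least two is not solvable.*

**Proof.** Suppose that such a network $G$ is solvable. Fix a generic placement with a positive stress. The nonnegative stresses form a pointed polyhedral cone, generated by its extreme rays.

The support of an extreme stress is a stable indecomposable network of excess one. Indeed, each of its facilities is joined within it to a terminal, since a connected part without terminals would collapse to a point. By extremality, its stress is unique up to a factor.

Let $G_1$ be such a support. By Lemma 4.3 and Theorem 5.1, it is ternary. Since $G\ne G_1$ and $G$ is indecomposable, some edge $e\notin G_1$ meets a facility of $G_1$.

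Pin the facilities of $G_1$ and remove its edges. The remaining network has a positive stress, so one of its extreme stresses has a support $T$ containing $e$. The terminal set $A$ of $T$ contains a facility of $G_1$. If $|A|=2$, then $T$ is the edge $e$ by (4.2). Thus $(G_1,A)$ is a linked network.

The map $\mathcal R$ of $G_1$ is onto, so the stress of $T$ extends to a stress of $G_1\cup T$. Adding a large multiple of the stress of $G_1$ makes it positive. Hence $G_1\cup T$ is stable, and it is solvable by Lemma 4.3. By Lemma 6.3, $(G_1,A)$ is solvable, contrary to Lemma 6.4. □

This completes the proof of Theorem 4.1.

## 7. Conclusions

The solution by radicals of the bifacility Weber problem extends to all ternary networks, with necessary and sufficient conditions for a unique nondegenerate optimum. For generic data in the plane it extends no further, and radicals of higher order solve nothing that square roots do not.

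Genericity cannot be dropped from the converse. For example, four equally weighted terminals in convex position have their optimal single facility at the intersection of the diagonals. The criterion also refers to the reduced network, which depends on the data. We have not addressed how to find this network, or the signs $\sigma$, efficiently. Nor have we treated the problem in dimension three and higher.
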